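# A SHORT PROOF OF COX'S THEOREM ON THE COVERAGE OF BAYESIAN REGIONS IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

A function $\beta$ is drawn from the Gaussian prior given by an $m$th order stochastic differential equation. It is observed either in white noise or at $n$ equally spaced points with i.i.d. errors. Cox (1993) showed that, for almost every $\beta$, the frequentist coverage of posterior probability balls has lower limit zero. We prove this by changing the prior variance on one block of coordinates and applying Markov's inequality. The proof covers both observation schemes, errors with a moment of order $2+2/(2m-1)$, and Cox's norms $\|\cdot\|_\rho$ for $-1/(4m)<\rho<1-1/(2m)$. The original statement also includes $-1/(2m)<\rho\le-1/(4m)$. We show that it is false there: with normal errors, the coverage tends almost surely to the nominal level.

*Key words and phrases.* Credible sets, frequentist coverage, Gaussian priors, change of measure.

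## 1. Introduction

This article concerns the sampling behavior of posterior regions in the regression model

$$Y_i=\beta(i/n)+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

and in its continuous time counterpart

$$dY(t)=\beta(t)\,dt+\sigma n^{-1/2}\,dW(t),\qquad 0\le t\le1.\tag{1.2}$$

The $\varepsilon_i$ are i.i.d. with mean 0 and known variance $\sigma^2>0$, and $W$ is a Brownian motion. Both are independent of $\beta$. The prior is the law of the solution of

$$L\beta=\omega,\qquad \mathbf B(\beta)\sim N(0,\Sigma).\tag{1.3}$$

Here $L$ is a linear differential operator of order $m\ge1$ with constant coefficients, $\omega$ is a standard white noise independent of $\mathbf B(\beta)$, and $\Sigma$ is positive definite. The vector $\mathbf B(f)$ consists of $m$ linear forms in the values of $f,\dots,f^{(m-1)}$ at 0 and 1. We assume that only $f=0$ satisfies $Lf=0$ and $\mathbf B(f)=0$.

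Let $\phi_\nu$ be the $L_2$-orthonormal eigenfunctions of the prior covariance, with eigenvalues $1/\gamma_1\ge1/\gamma_2\ge\cdots$. Errors are measured in the norms

$$\|f\|_\rho^2=\sum_\nu\gamma_\nu^\rho\Big(\int_0^1 f\phi_\nu\Big)^2,$$

of which $\rho=0$ gives the $L_2$ norm. The posterior is always computed as if the errors were normal. Fix $\alpha\in(0,1)$, let $\hat\beta_n$ be the posterior mean, and choose $\Delta_n$ so that $\{\|\beta-\hat\beta_n\|_\rho^2\le\Delta_n\}$ has posterior probability $1-\alpha$. The frequentist coverage of this ball, under the true error law, is

$$\pi_n(\beta)=P\big[\|\beta-\hat\beta_n\|_\rho^2\le\Delta_n\mid\beta\big].$$

The main theorem of Cox (1993) is the assertion

$$\liminf_{n\to\infty}\pi_n(\beta)=0\quad\text{a.s.}\tag{1.4}$$

It is his Corollary 3.3 for model (1.2), and his Section 4 carries it over to (1.1). He states it for $m\ge2$ and $-1/(2m)<\rho<1-1/(2m)$, assuming in (1.1) a moment of order $2+6/(2m-3)$.

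Theorem 3.2 below proves (1.4) in both models for $-1/(4m)<\rho<1-1/(2m)$, assuming only a moment of order $2+2/(2m-1)$. The rest of Cox's range has to be given up, because (1.4) fails there in both models, already for normal errors (Proposition 4.1).

The idea is as follows. Take $N$ of order $n^{1/(2m)}$ and multiply the prior variances of coordinates $N+1,\dots,2N$ by $1+h/\sqrt N$, leaving the estimator and radius unchanged. The mean squared error moves by a multiple of $h$ times the size of its fluctuations. The average coverage under the new prior is therefore $O(1/h)$. But the change is confined to ever more remote coordinates, and its likelihood ratio is bounded in mean square, so in the limit it has no effect on any fixed bounded function of $\beta$. Hence $E\liminf\pi_n=O(1/h)$, and $h$ is arbitrary.

The simplest earlier treatment known to us is that of Freedman (1999), who reworked the phenomenon in a diagonal Gaussian sequence model with the $\ell_2$ norm. Our argument differs from these predecessors in three ways.

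1. Cox and Freedman derive normal approximations to the posterior and sampling distributions of the squared error. We use one unconditional moment bound, with no central limit theorem and no calculation conditional on $\beta$.
2. Cox obtains the almost sure conclusion from an iterated logarithm law for the bias. That law rests on sharp eigenvalue asymptotics, a strong approximation and a theorem on extremes of stationary Gaussian processes. Lemma 2.1 takes its place.
3. Cox reaches (1.1) by a further strong approximation, which couples it to (1.2). Our argument does not need a diagonal posterior covariance or normal errors, so it applies to (1.1) directly.

The ingredients are classical. Perturbations of size $N^{-1/2}$ on $N$ coordinates, controlled by the second moment of a likelihood ratio, come from minimax testing [Ingster and Suslina (2003)]. The projection step in Lemma 2.1 is the mixing argument of Rényi (1958). The comparison of sums with integrals in Lemma 3.1 is familiar from spline smoothing, and a version of it appears in Section 4 of Cox (1993).

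Section 2 proves a coverage criterion for an abstract linear model. Section 3 checks it for (1.1) and (1.2), which completes the proof. Section 4 is not used in that proof and settles the remaining values of $\rho$. Section 5 comments on the scope of the argument.

## 2. Coverage in an abstract linear model

Let $\Theta$ be a Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and orthonormal basis $\psi_1,\psi_2,\dots$, and write $f_\nu=\langle f,\psi_\nu\rangle$. Given positive summable weights $q_\nu$, put $Q\psi_\nu=q_\nu\psi_\nu$ and $\|f\|_Q^2=\sum q_\nu f_\nu^2$. The parameter is $\beta=\sum\beta_\nu\psi_\nu$, with $\beta_\nu$ i.i.d. $N(0,1)$. It lies in the completion of $\Theta$ under $\|\cdot\|_Q$, and for $f\in\Theta$ the symbol $\langle f,\beta\rangle$ means $\sum f_\nu\beta_\nu$.

At stage $n$ we have finitely or countably many $x_i\in\Theta$ with $\sum\langle x_i,x_i\rangle<\infty$, and we observe

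$$Y_i=\langle x_i,\beta\rangle+\varepsilon_i .$$

The errors are i.i.d. from a fixed law with mean 0 and variance 1, and are independent of $\beta$. Define $\Delta_n$ and $\pi_n$ as before, using $\|\cdot\|_Q$. The index $n$ is often suppressed. Estimates are meant for large $n$, and $c,C$ denote positive constants that depend neither on $n$ nor on the parameter $h$ below.

Put $Uf=\sum\langle x_i,f\rangle x_i$, $V=(I+U)^{-1}$ and $\hat\beta=\sum Y_iVx_i$. Since $I-VU=V$,

$$\delta:=\beta-\hat\beta=\sum_\nu\beta_\nu V\psi_\nu-\sum_i\varepsilon_iVx_i=\sum_j\zeta_ju_j,\tag{2.1}$$

where $(\zeta_j,u_j)$ enumerates the pairs $(\beta_\nu,V\psi_\nu)$ and $(\varepsilon_i,-Vx_i)$. For $f\in\Theta$,

$$\sum_j\langle f,u_j\rangle^2=\langle Vf,(I+U)Vf\rangle=\langle f,Vf\rangle.\tag{2.2}$$

In particular $M:=\sum\|u_j\|_Q^2\le\sum q_\nu<\infty$, so (2.1) converges in mean square. Write

$$T=\|\delta\|_Q^2=\sum_{j,k}g_{jk}\zeta_j\zeta_k,\qquad g_{jk}=\langle u_j,Qu_k\rangle.$$

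We have $E[Y_i\delta]=Vx_i-Vx_i=0$. With normal errors, $\delta$ is therefore independent of the data. So $\hat\beta$ is the posterior mean, and $\Delta_n$ is the nonrandom $1-\alpha$ quantile of $T$ under normal errors.

Now fix integers $N=N_n\to\infty$. For real $h$, and $n$ so large that $|h|/\sqrt N\le1/2$, let $P_{n,h}$ be the law under which

$$\beta_\nu\sim N(0,\,1+h/\sqrt N),\qquad N<\nu\le2N.$$

All other variables keep their laws, and all remain independent. Expectation under $P_{n,h}$ is written $E_{n,h}$.

**LEMMA 2.1.** *Let $F_n$ be measurable functions of $\beta$ with values in $[0,1]$. For every fixed $h$,*

$$E\liminf_n F_n\le\liminf_n E_{n,h}F_n.$$

PROOF. The density $\ell_n=dP_{n,h}/dP$ depends only on $\beta_{N+1},\dots,\beta_{2N}$. A normal integral gives

$$E\ell_n^2=(1-h^2/N)^{-N/2}\to e^{h^2/2}.$$

Fix $k$, and put $G=\inf_{n\ge k}F_n$ and $G_N=E[G\mid\beta_1,\dots,\beta_N]$. Then $G_N\to G$ in mean square, and $E\ell_nG_N=EG$ by independence. By the Cauchy–Schwarz inequality, $E\ell_nG\to EG$. Hence $EG\le\liminf E\ell_nF_n$. Let $k\to\infty$. □

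**THEOREM 2.2.** *Suppose there are numbers $\tau=\tau_n>0$ such that:*

(i) $\sum_{j,k}g_{jk}^2\le C\tau^2$;

(ii) $\sum_{N<\nu\le2N}\|V\psi_\nu\|_Q^2\ge c\sqrt N\,\tau$;

(iii) *either the errors are normal, or for some fixed $p\in(1,2]$ we have $E|\varepsilon_1|^{2p}<\infty$ and $\sum_i\|Vx_i\|_Q^{2p}\le C\tau^p$.*

*Then $\liminf\pi_n(\beta)=0$ and $\limsup\pi_n(\beta)=1$ almost surely.*

PROOF. We first show that

$$E_{n,h}|T-E_{n,h}T|\le C\tau.\tag{2.3}$$

Since (2.1) converges in mean square, it is enough to treat finite sums. The $\zeta_j$ are independent and centered, with variances at most 2. The off-diagonal part of $T$ thus has variance at most $8\sum g_{jk}^2$. The same bound holds for the sum of those diagonal terms in which $\zeta_j$ is normal. Both are covered by (i).

For the other diagonal terms we use the inequality of von Bahr and Esseen (1965): $E|\sum X_i|^p\le2\sum E|X_i|^p$ for independent centered $X_i$ and $1\le p\le2$. With (iii) it gives

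$$E\Big|\sum_i\|Vx_i\|_Q^2(\varepsilon_i^2-1)\Big|^p\le C\tau^p.$$

This proves (2.3).

Apply (2.3) with $h=0$ and normal errors. Markov's inequality gives $|\Delta_n-M|\le A\tau$, where $A=C/\min(\alpha,1-\alpha)$. On the other hand, whatever the error law,

$$E_{n,h}T=M+\frac h{\sqrt N}\sum_{N<\nu\le2N}\|V\psi_\nu\|_Q^2 .$$

For $h>A/c$, condition (ii) shows that this exceeds $\Delta_n$ by at least $(ch-A)\tau$. By (2.3) and Markov's inequality,

$$E_{n,h}\pi_n=P_{n,h}[T\le\Delta_n]\le\frac C{ch-A}.$$

Lemma 2.1 gives $E\liminf\pi_n\le C/(ch-A)$, and we let $h\to\infty$. The same argument with $-h$ and $1-\pi_n$ gives the upper limit. □

## 3. Continuous and discrete time estimation

We return to (1.1)–(1.3). Dividing the data and $\beta$ by $\sigma$ preserves the form of the prior and changes each norm by a constant factor. We may therefore take $\sigma=1$.

Let $\Theta$ be the reproducing kernel Hilbert space of the prior. This is the Sobolev space $W_2^m[0,1]$ with inner product

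$$\langle f,g\rangle=\int_0^1 Lf\,Lg+\mathbf B(f)'\Sigma^{-1}\mathbf B(g).$$

Its norm is $\|\cdot\|_1$. This is equivalent to the usual Sobolev norm, because $(L,\mathbf B)$ is a bounded bijection of $W_2^m$ onto $L_2\times\mathbb R^m$. The functions $\psi_\nu=\gamma_\nu^{-1/2}\phi_\nu$ form an orthonormal basis of $\Theta$, and $\beta=\sum\beta_\nu\psi_\nu$ is the Karhunen–Loève expansion. With $q_\nu=\gamma_\nu^{\rho-1}$ we have $\|\cdot\|_Q=\|\cdot\|_\rho$.

We need only the order of the eigenvalues:

$$c\nu^{2m}\le\gamma_\nu\le C\nu^{2m}.\tag{3.1}$$

This follows from the min–max principle for $\|f\|_1^2/\|f\|_0^2$. On the span of $k$ disjoint translates of a smooth bump scaled to width $1/k$, the ratio is at most $Ck^{2m}$, so $\gamma_k\le Ck^{2m}$. If $f$ is orthogonal to the polynomials of degree less than $m$ on each of $k$ equal subintervals, Poincaré's inequality gives $\|f\|_0\le Ck^{-m}\|f^{(m)}\|_0$. So $\gamma_{mk+1}\ge ck^{2m}$.

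By (3.1), $\sum q_\nu<\infty$ when $\rho<1-1/(2m)$. Both models now fit Section 2. In (1.1), $x_i$ represents evaluation at $i/n$. In (1.2), the data are equivalent to $Y_i=\sqrt n\int\phi_i\,dY$, so that $x_i=(n/\gamma_i)^{1/2}\psi_i$ and $\varepsilon_i=\int\phi_i\,dW$.

Put

$$N=\lceil n^{1/(2m)}\rceil,\qquad d_\nu=\frac{\gamma_\nu}{\gamma_\nu+n},\qquad D\psi_\nu=d_\nu\psi_\nu,$$

$$J(f)=\langle f,D^{-1}f\rangle=\|f\|_1^2+n\|f\|_0^2.$$

In continuous time $V=D$. The next lemma contains all that we need about discrete time.

**LEMMA 3.1.** *In model (1.1), for all $f\in\Theta$,*

$$\sup f^2\le C\frac Nn J(f),\qquad |\langle f,V^{-1}f\rangle-J(f)|\le C\frac NnJ(f).\tag{3.2}$$

*Consequently $\frac12D\le V\le2D$ for large $n$.*

PROOF. The Sobolev interpolation inequality [Adams and Fournier (2003), Chapter 5] states that $\|f'\|_0\le C(N\|f\|_0+N^{1-m}\|f^{(m)}\|_0)$ for $N\ge1$. Hence

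$$\|f\|_0^2\le J(f)/n,\qquad\|f'\|_0^2\le CN^2J(f)/n.\tag{3.3}$$

The total variation of $f^2$ is thus at most $2\|f\|_0\|f'\|_0\le C(N/n)J(f)$. This variation bounds both $\sup f^2-\int f^2$ and $|\sum f(i/n)^2-n\int f^2|$, which proves (3.2). Finally, $N/n\to0$, and inversion reverses the order of positive operators. □

**THEOREM 3.2.** *Let $m\ge1$, $0<\alpha<1$ and $-1/(4m)<\rho<1-1/(2m)$, and let $\beta$ have the prior (1.3). In model (1.2), and in model (1.1) when $E|\varepsilon_1|^{2+2/(2m-1)}<\infty$,*

$$\liminf_{n\to\infty}\pi_n(\beta)=0\quad\text{and}\quad\limsup_{n\to\infty}\pi_n(\beta)=1\qquad\text{a.s.}$$

PROOF. Put

$$a_\nu=q_\nu d_\nu=\frac{\gamma_\nu^\rho}{\gamma_\nu+n},\qquad\tau^2=2\sum_\nu a_\nu^2.$$

By (3.1) and the restrictions on $\rho$,

$$\tau^2\le Cn^{-2}\sum_{\nu\le N}\nu^{4m\rho}+C\sum_{\nu>N}\nu^{4m(\rho-1)}\le CNn^{2\rho-2}.\tag{3.4}$$

We check the three conditions of Theorem 2.2.

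(i) Using (2.2) and $V\le2D$ twice,

$$\sum_{j,k}g_{jk}^2=\sum_j\langle Qu_j,VQu_j\rangle\le2\sum_\nu q_\nu^2d_\nu\sum_j\langle\psi_\nu,u_j\rangle^2\le4\sum_\nu a_\nu^2 .$$

(ii) For $N<\nu\le2N$ we have $cn\le\gamma_\nu\le Cn$, and so

$$\|V\psi_\nu\|_\rho^2\ge q_\nu\langle V\psi_\nu,\psi_\nu\rangle^2\ge q_\nu d_\nu^2/4\ge cn^{\rho-1}.$$

Sum over the block and use (3.4).

(iii) Only (1.1) needs attention. Let $f=Vx_i$. By Lemma 3.1,

$$J(f)\le2\langle f,V^{-1}f\rangle=2f(i/n)\le C\big[(N/n)J(f)\big]^{1/2}.$$

Thus $J(f)\le CN/n\le Cn^{-1/p}$, where $p=2m/(2m-1)$. It follows that

$$\|Vx_i\|_\rho^2\le\big(\max_\nu a_\nu\big)J(f)\le C\tau n^{-1/p}.$$

Raise this to the power $p$ and sum over $i\le n$. Since $2p=2+2/(2m-1)$, condition (iii) holds. □

## 4. The remaining norms

The first sum in (3.4) changes its behavior at $\rho=-1/(4m)$. This is where the original range goes wrong. Cox's variance estimates use his formula (3.3) with $2\rho$ in place of $\rho$, which requires $2\rho>-1/(2m)$.

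Part (a) below shows that the conclusion itself fails. Part (b) recovers the normal approximations of Cox's Theorem 3.1 on the corrected range, since they come from the same calculation. The underlying decomposition of the squared error is that of Cox and Freedman. For related positive results in still weaker norms, see Leahu (2011) and Castillo and Nickl (2013).

Keep the notation of Section 3, with $\sigma=1$, and put

$$\mu=\sum a_\nu,\qquad\Omega=\sum a_\nu d_\nu(\beta_\nu^2-1),\qquad\eta^2=2\sum a_\nu^2(1-d_\nu^2).$$

**PROPOSITION 4.1.** *Consider model (1.2), or model (1.1) with normal errors.*

(a) *If $-1/(2m)<\rho\le-1/(4m)$, then $\pi_n(\beta)\to1-\alpha$ a.s.*

(b) *If $-1/(4m)<\rho<1-1/(2m)$, then $(T-\mu)/\tau\Rightarrow N(0,1)$. Moreover, for almost every $\beta$, the conditional law of $(T-\mu-\Omega)/\eta$ given $\beta$ tends to $N(0,1)$.*

PROOF. In both cases, splitting the sum at $N$ gives the first bound below, and keeping only $N<\nu\le2N$ gives the second:

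$$\mu\le CNn^{\rho-1},\qquad\tau\ge\eta\ge c\sqrt N\,n^{\rho-1}.\tag{4.1}$$

*Reduction to continuous time.* Generate the errors in (1.1) as $\sqrt n\,[W(i/n)-W((i-1)/n)]$. In this step only, mark the continuous time quantities with a tilde. With $H=D^{-1}-V^{-1}$, formula (2.1) gives

$$\frac{\delta_\nu-\tilde\delta_\nu}{d_\nu}=\langle H\psi_\nu,\delta\rangle+\sqrt n\int_0^1\big[\psi_\nu(t)-\psi_\nu(\lceil nt\rceil/n)\big]\,dW(t).$$

By (3.2), $D^{1/2}HD^{1/2}$ has operator norm at most $CN/n$. The first term therefore has variance $\langle H\psi_\nu,VH\psi_\nu\rangle\le C(N/n)^2/d_\nu$. The second has variance at most $\|\psi_\nu'\|_0^2/n$, which obeys the same bound by (3.3).

Now $T-\tilde T=\sum q_\nu(\delta_\nu-\tilde\delta_\nu)(\delta_\nu+\tilde\delta_\nu)$. The two factors are centered normal variables with variances at most $C(N/n)^2d_\nu$ and $Cd_\nu$. The Minkowski and Cauchy–Schwarz inequalities, with (4.1), yield

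$$\big(E|T-\tilde T|^8\big)^{1/8}\le C(N/n)\mu\le Cn^{-1/4}\tau.$$

By the Borel–Cantelli lemma, $T-\tilde T=o(\tau)$ a.s. In continuous time the $\nu$th coordinate of the error is $d_\nu\beta_\nu-\sqrt{d_\nu(1-d_\nu)}\,\xi_\nu$, where $\xi_\nu=\int\phi_\nu\,dW$. So in both models, almost surely,

$$T-\mu=S+\sum a_\nu d_\nu(\beta_\nu^2-\xi_\nu^2)-2\sum a_\nu\sqrt{d_\nu(1-d_\nu)}\,\beta_\nu\xi_\nu+o(\tau),\tag{4.2}$$

where $S=\sum a_\nu(\xi_\nu^2-1)$ is independent of $\beta$. By Fubini's theorem, such almost sure statements also hold conditionally on almost every $\beta$.

*Weighted sums.* Let $X_\nu$ be i.i.d., centered and of finite variance. Let $w(z)=z^b(1+z)^{-k}$ with $0<b<k-1/(2m)$. Then

$$\sum_\nu w(\gamma_\nu/n)X_\nu=O\big(\sqrt N\log^{1/4}n\big)\quad\text{a.s.}\tag{4.3}$$

To see this, put $R(y)=\sum_{\gamma_\nu\le y}X_\nu$. The theorem of Hartman and Wintner (1941) gives $X_1+\dots+X_j=O(\sqrt{j\log\log j})$ a.s. By (3.1), $|R(y)|\le Ky^{1/(4m)}\log^{1/4}(2+y)$ for all $y>0$, with a finite random $K$. The sum in (4.3) equals $-\int_0^\infty w'(z)R(nz)\,dz$. The interchange is justified because $\sum\gamma_\nu^{b-k}|X_\nu|<\infty$ a.s. Inserting the bound on $R$ proves (4.3).

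*A normal limit.* For square summable coefficients, let $Z=\sum[s_\nu(\xi_\nu^2-1)+t_\nu\xi_\nu]$. Its $r$th cumulant, for $r\ge2$, is

$$2^{r-1}(r-1)!\sum s_\nu^r+2^{r-3}r!\sum s_\nu^{r-2}t_\nu^2 .$$

This is at most $C_r\max|s_\nu|^{r-2}\operatorname{Var}Z$ in absolute value. Hence, along a sequence of such sums,

$$\max_\nu s_\nu^2=o(\operatorname{Var}Z)\quad\text{implies}\quad Z/\sqrt{\operatorname{Var}Z}\Rightarrow N(0,1).\tag{4.4}$$

We use this together with the bound $\max a_\nu\le Cn^{\max(\rho,0)-1}$.

*Part* (a). The weights of the two sums displayed in (4.2) are $n^{\rho-1}w(\gamma_\nu/n)$, with $(b,k)=(\rho+1,2)$ and $(\rho+\frac12,2)$. By (4.3), both sums are $O(n^{\rho+1/(4m)-1}\log^{1/4}n)$ a.s.

If $\rho<-1/(4m)$, then $(na_\nu)\to(\gamma_\nu^\rho)$ in $\ell_2$. So $\tau\ge c/n$, and $S/\tau$ converges in law to a positive multiple of $\sum\gamma_\nu^\rho(\xi_\nu^2-1)$. If $\rho=-1/(4m)$, then $\tau^2\ge cn^{-2}\log n$, and $S/\tau\Rightarrow N(0,1)$ by (4.4).

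In either case $(T-\mu)/\tau=S/\tau+o(1)$ a.s., and $S/\tau$ has a continuous limiting distribution function $F$. The unconditional and conditional distribution functions of $(T-\mu)/\tau$ therefore converge uniformly to the same $F$. Evaluating both at $(\Delta_n-\mu)/\tau$ gives $\pi_n(\beta)\to1-\alpha$.

*Part* (b). Here $\tau$ and $\eta$ are both of order $\sqrt N\,n^{\rho-1}$, and $\max a_\nu=o(\eta)$. In continuous time $T-\mu$ has the law of $S$, so (4.4) and the reduction above give the first assertion.

Given $\beta$, formula (4.2) expresses $T-\mu-\Omega$, up to $o(\tau)$, as a sum $Z$ with $s_\nu=a_\nu(1-d_\nu)$. Its conditional variance is

$$\eta^2+4\sum a_\nu^2d_\nu(1-d_\nu)(\beta_\nu^2-1).$$

By (4.3) with $(b,k)=(2\rho+1,4)$, this is $\eta^2(1+o(1))$ a.s. Apply (4.4) again. □

## 5. Concluding remarks

The differential equation (1.3) was used only to identify $\Theta$ with $W_2^m$ up to equivalence of norms. Theorem 3.2 thus holds for every centered Gaussian prior on $C[0,1]$ with that reproducing kernel space. It also holds along any fixed subsequence of sample sizes, however sparse, since Lemma 2.1 requires only $N_n\to\infty$.

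The argument of Sections 2 and 3 gives no rate for the excursions of the bias, and on that point Cox's iterated logarithm law says more. That additional information is not needed for (1.4).
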